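# Memoryless Attitude Feedback for the Rotor-Fuselage Helicopter Model: Realizable Dynamics and Robust Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what can be achieved on the rotor-fuselage helicopter model by feedback of the form $\theta(t,R)$. Such feedback uses a clock and the current attitude, with no gyro, flap sensor, filter or observer. The model has first order rotor dynamics and unconstrained inputs, and its parameters are known except for the rotor time constants $\tau_m,\tau_t$. Let $\sigma=2/\tau_m+1/\tau_t$. There are two results.

1. A smooth vector field on $SO(3)\times\mathbb R^6$ can be reproduced by such feedback if and only if its divergence is $-\sigma$. Reproduction is approximate, on compact sets and finite time intervals. It holds for the attitude at all times and for the full state at the final time. One feedback serves a prescribed compact range of time constants and all disturbance torques with a prescribed $C^2$ bound.
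2. Every smooth reference with bounded derivatives can be tracked with arbitrarily small residual attitude error under these uncertainties, from any prescribed compact set of initial states with error angle below $\pi$. For the nominal helicopter with its standard rotor damping, tracking can be made exact, almost global and exponential at any rate below $\sigma/9$. No such feedback exceeds this rate.

## I. Introduction

Small-scale helicopters perform flips and rolls at rates for which the rotor cannot be treated as an instantaneous source of torque. The attitude is then three integrations away from the input, and both intermediate states are troublesome to sense. The flap angles are hard to instrument, and vibration contaminates the angular velocity.

Raj, Banavar, Abhishek, and Kothari [1] proposed two controllers for this problem. Their backstepping robust controller (BRC) makes the effect of uncertainty arbitrarily small, but needs the whole state. Their structure preserving robust controller (SPR) rests on the idea that a law which leaves the natural damping intact should need only the attitude. As written, however, its desired moment contains $\omega\times J\omega$ and the rate error. Its input contains the derivative of that moment, and hence the flap state. This leaves the idea itself unsettled. Which closed loops can be obtained from the current attitude alone, and must robustness be given up to obtain them?

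### A. Related Work

Hall and Bryson [2] established the value of rotor state feedback for tight attitude control. For rigid bodies, Lizarralde and Wen [3], Tayebi [4], and Wu and Lee [5] replace the gyro by a filter or an observer, so their controllers have internal states. Brockett [6] asked which linear systems can be stabilized by memoryless time-varying output feedback. Leonov [7] and Moreau and Aeyels [8] obtained positive answers with periodic gains for classes of linear time-invariant plants, including third order ones. Agrachev and Caponigro [9] controlled entire nonlinear flows by state feedback. Berger and Turaev [10] approximated Hamiltonian maps, and families of them, by shears. Kazandjian, Pozzoli, and Sigalotti [11], whose result is the closest to ours, approximated the Hamiltonian diffeomorphisms of $T^*\mathbb R^d$ using potential forces. Agrachev and Kazandjian [12] and Beauchard and Pozzoli [13] give further results on approximate controllability of flows.

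Our proof uses the saturation method of Jurdjevic and Kupka [14] and the shear decomposition of Andersén [15]. Generating polynomials in an unknown parameter by brackets follows Li and Khaneja [16]. The pair of small, rapidly oscillating functions in Lemma 4 is a device of Nash [17].

### B. Contribution

The present work makes the idea of [1] into a necessary and sufficient condition. The only quantity that memoryless attitude feedback must preserve is the rate of volume contraction (Theorem 1). The approximation error is proportional to the distance from prescribed equilibria plus the size of the uncertainty. This allows exact asymptotic conclusions to be drawn from approximate realizations.

As a consequence, the sensing intended for the SPR controller is compatible with the arbitrarily small attitude error of the BRC controller, for $C^2$ bounded disturbances and prescribed compact sets of initial states (Theorem 2). For the nominal model of [1] we obtain almost global exact tracking and find the supremum of the achievable rates (Theorem 3). These are existence results for unconstrained inputs.

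Section II gives the model and its error coordinates. Section III characterizes the realizable dynamics, and Section IV constructs the tracking controllers. Two supporting proofs are in the appendices.

## II. Helicopter Model

The fuselage and rotor obey

$$
\dot R=R\hat\omega,\qquad J\dot\omega+\omega\times J\omega=M+\Delta_f(t),\qquad \dot M=AM-K_\omega\omega+KA_\tau\theta .\tag{1}
$$

Here $R\in SO(3)$, $\hat ab=a\times b$, $J=J^T>0$, and

$$
K=\operatorname{diag}(K_\beta,K_\beta,K_t)>0,\quad A_\tau=\operatorname{diag}(1/\tau_m,1/\tau_m,1/\tau_t),\quad A=-A_\tau+k\hat e_3 .
$$

The model of [1] has $K_\omega=K$. Its input absorbs a rate cross coupling, and removing that coupling from the input gives $K_\omega=K+KA_\tau\hat e_3/\Omega$, where $\Omega$ is the rotor speed. To cover both cases, $K_\omega$ may be any matrix depending smoothly on $\tau=(\tau_m,\tau_t)$.

The data $J,K,k$ and the function $K_\omega$ are known. The uncertainty is $p=(\tau,\Delta_f)$. The pair $\tau$ lies in a compact box $\mathcal T\subset(0,\infty)^2$ containing a nominal value $\bar\tau$. The disturbance is $C^2$, with

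$$
\|\Delta_f\|\triangleq\sup_t\big(|\Delta_f|+|\dot\Delta_f|+|\ddot\Delta_f|\big)\le\delta_f .
$$

The box and the bound $\delta_f$ are known but arbitrary. Set $\delta(p)=|\tau-\bar\tau|+\|\Delta_f\|$, and call the plant *nominal* when $\delta(p)=0$. The reference satisfies $\dot R_d=R_d\hat\omega_d$, where $\omega_d,\dot\omega_d,\ddot\omega_d$ are bounded and $\ddot\omega_d$ is Lipschitz.

The energy

$$
V_0=\tfrac12\omega\cdot J\omega+\tfrac12M\cdot K^{-1}M
$$

satisfies $|\dot V_0|\le C(1+V_0)$ for bounded inputs. Hence solutions under bounded feedback have no finite escape in either time direction.

Let $E=R_d^TR$ be the attitude error. Write $X_a$ for the vector field $\dot E=E\hat a$, and define gradients by $X_a\phi=\nabla\phi\cdot a$. Let $q(a)=J^{-1}(a\times Ja)$. Its Jacobian $L(a)=J^{-1}(\hat aJ-\widehat{Ja})$ has trace zero. Define

$$
w=E^T\omega_d,\quad m=q(w)+E^T\dot\omega_d,\quad v=\omega-w,\quad \mu=J^{-1}(M+\Delta_f)-m,
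$$

$$
\tilde A=J^{-1}AJ,\qquad \Gamma=J^{-1}KA_\tau,\qquad \zeta(t,E,\tau)=\partial_tm+J^{-1}K_\omega w-\tilde Am .
$$

We use inputs

$$
\theta=\theta_0(t,E)+u(t,E),\qquad \theta_0=\Gamma(\bar\tau)^{-1}\zeta(t,E,\bar\tau),\tag{2}
$$

which depend only on $(t,R)$. Differentiation gives the error dynamics

$$
\dot E=E\hat v,\qquad \dot v=\mu+Fv-q(v),\qquad \dot\mu=\tilde A\mu+Hv+\Delta+\Gamma u,\tag{3}
$$

where

$$
F=-L(w)-\hat w,\quad Hv=-J^{-1}K_\omega v-X_vm,\quad \Delta=\Gamma\theta_0-\zeta+J^{-1}(\dot\Delta_f-A\Delta_f).
$$

The coefficients $F,H,\Delta$ do not depend on $(v,\mu)$, and $\operatorname{tr}F=0$. Both $\Delta$ and its Lipschitz constant in $(t,E)$ are $O(\delta(p))$.

Write $y=(v,\mu)$, $x=(E,y)$ and $x^*=(I,0)$. Distances are Euclidean in $\mathbb R^{15}$, and volume is Haar measure times Lebesgue measure. Denote the vector field (3) with $u=0$ by $f$. For every $u(t,E)$, the divergence of (3) is

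$$
\operatorname{tr}A=-\sigma,\qquad \sigma=2/\tau_m+1/\tau_t.\tag{4}
$$

By Liouville's formula, the closed loop multiplies volumes by $e^{-\sigma t}$ in time $t$.

## III. Realizable Closed-Loop Dynamics

Fix a finite set $\Theta\subset SO(3)$ of attitudes at which $u$ must vanish. Put $\chi=\Theta\times\{0\}$ and

$$
d(x,p)=\operatorname{dist}(x,\chi)+\delta(p).
$$

The set $\Theta$ may be empty, with the convention $\operatorname{dist}(x,\emptyset)=1$.

Let $\mathcal V$ consist of the families of vector fields $U(t,x;p)$, $0\le t\le1$, with the following bounds on each compact set, uniformly in $p$:

- $|U|\le Cd$, and $U$ is $C$-Lipschitz in $x$;
- $U$ is $Cd$-Lipschitz in $t$ between finitely many fixed switching times.

Thus $f\in\mathcal V$. Convergence $U_n\to U$ means that $|U_n-U|/d\to0$ uniformly in $t$, $p$ and $x$ in compact sets.

A field is *regular* if it depends only on $(x,\tau)$, is smooth, and vanishes on $\chi$. For regular fields, local $C^1$ convergence implies convergence in $\mathcal V$. A field is *vertical* if its $E$ component is zero. A *target* is a field $U(t,x,\tau)$ which is regular for each $t$ and which, together with its $(x,\tau)$ derivatives, is locally Lipschitz. Targets belong to $\mathcal V$.

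**Definition 1.** A family $U\in\mathcal V$ is *realizable* if, for all $0\le t_0<t_1\le1$, every compact set $\mathcal K$ and every $\eta>0$, there is a smooth $u(t,E)$ with the following properties. It is independent of $p$, and it vanishes for $E\in\Theta$ and for $t$ near $t_0$ and $t_1$. Whenever a solution $\bar x$ of $U(\cdot\,;p)$ stays in $\mathcal K$ on $[t_0,t_1]$, the solution of (3) with the same $p$ and initial state satisfies

$$
\max_{t_0\le t\le t_1}|E(t)-\bar E(t)|+|x(t_1)-\bar x(t_1)|\le\eta\,d(x(t_0),p).\tag{5}
$$

Let $\mathcal F$ be the set of realizable families, and define

$$
\mathcal C=\{Y\in\mathcal V:\ \mathcal F+sY\subset\mathcal F\text{ for all }s\ge0\},\qquad \mathcal E=\mathcal C\cap(-\mathcal C).
$$

The members of $\mathcal E$ can be added to a realizable field with any gain. We show in three steps that $\mathcal E$ contains every regular divergence-free field.

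1. Generate attitude feedback that depends on the unknown $\tau$ (Lemma 3).
2. Generate feedback of the unmeasured angular velocity (Lemma 4).
3. Generate all divergence-free vertical fields (Lemmas 5 and 6), and then the remaining ones (Theorem 1).

We write $a\,\partial_v+b\,\partial_\mu$ for the vertical field $\dot v=a$, $\dot\mu=b$, and abbreviate $Z_b=b\,\partial_\mu$. The pullback by a diffeomorphism is $T^*U=(DT)^{-1}U\circ T$. The bracket is $[Y,Y']=DY'\,Y-DY\,Y'$.

**Lemma 1.** *The set $\mathcal F$ is closed, convex, and preserved by switching between its members at finitely many times. It contains $f+Z_{\Gamma g}$ for every smooth $g(E)$ vanishing on $\Theta$.*

*Proof.* See Appendix A. ∎

It follows that $\mathcal C$ is a closed convex cone and $\mathcal E$ is a closed linear space.

**Lemma 2.**

*(a) If $U_n\in\mathcal F$, $h_n\downarrow0$ and $h_nU_n\to Y$ in $\mathcal V$, then $Y\in\mathcal C$.*

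*(b) A family $Y\in\mathcal V$ belongs to $\mathcal E$ if each field obtained by freezing $t$ does.*

*(c) Let $Y\in\mathcal E$ be regular, vertical and complete, and let $T$ be one of its flow maps. Then $T^*$ preserves $\mathcal F$ and $\mathcal E$, and $[Y,Y']\in\mathcal E$ for every regular $Y'\in\mathcal E$.*

*Proof.* See Appendix A. ∎

In particular, $Y\in\mathcal E$ whenever $\mathcal F$ contains a whole line with direction $Y$.

**Lemma 3.** *If $g(E,\tau)$ is smooth and vanishes for $E\in\Theta$, then $\mathcal E$ contains $Z_g$ and*

$$
W_g\triangleq g\,\partial_v-(X_vg)\,\partial_\mu .
$$

*Proof.* Let $\mathcal G$ be the set of such $g$ with $Z_g\in\mathcal E$. By Lemma 1, it contains $\Gamma g_0$ for every smooth $g_0(E)$ vanishing on $\Theta$.

For $g\in\mathcal G$, the pullback of $f$ by $\mu\mapsto\mu+\lambda g$ is $f+\lambda(W_g+Z_{\tilde Ag})$. Hence

$$
W_g+Z_{\tilde Ag}\in\mathcal E.\tag{6}
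$$

These fields are affine in $y$, so they are complete. The bracket of those associated with $g$ and $g'$ is $-Z_{\{g,g'\}}$, where $\{g,g'\}=X_gg'-X_{g'}g$. Thus $\mathcal G$ is closed under this operation. For a scalar function $\phi(E)$,

$$
\{g,\phi g'\}-\{\phi g,g'\}=(\nabla\phi\cdot g)g'+(\nabla\phi\cdot g')g.\tag{7}
$$

Write $\Gamma e_i=\gamma_ib_i$, where $b_i=J^{-1}Ke_i$ and $(\gamma_1,\gamma_2,\gamma_3)=(1/\tau_m,1/\tau_m,1/\tau_t)$. Suppose that $c(\tau)\beta(E)b_j\in\mathcal G$ for every smooth $\beta$ vanishing near $\Theta$. This is true for $c=\gamma_j$.

Apply (7) with $g=\gamma_i\beta'b_i$ and $g'=c\beta b_j$, where $\beta'$ also vanishes near $\Theta$. By a partition of unity, choose finitely many pairs $(\beta',\phi)$ such that, on the support of $\beta$, the sum $\sum\beta'\nabla\phi$ is the $i$th vector of the basis dual to $b_1,b_2,b_3$. Summing (7) gives

$$
(1+\delta_{ij})\gamma_ic\,\beta b_j\in\mathcal G .
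$$

By induction and linearity, $c$ may be $\gamma_j$ times any polynomial in $1/\tau_m,1/\tau_t$.

By the Stone-Weierstrass theorem, every $g$ vanishing for $E$ near $\Theta$ is a uniform limit of sums of these functions, with supports in a fixed compact set disjoint from $\Theta$. There $d$ is bounded below, so $g\in\mathcal G$.

For general $g$, subtract $\Gamma(\tau)\Gamma(\bar\tau)^{-1}g(E,\bar\tau)\in\mathcal G$. The remainder vanishes both for $E\in\Theta$ and for $\tau=\bar\tau$, so it is $O(\operatorname{dist}(E,\Theta)|\tau-\bar\tau|)$. Cutting it off within distance $h$ of $\Theta$ changes it by $O(hd)$. Letting $h\to0$ gives $g\in\mathcal G$. Finally, subtract $Z_{\tilde Ag}$ in (6). ∎

**Lemma 4.** *For every smooth matrix function $D(E,\tau)$, $Z_{Dv}\in\mathcal E$.*

*Proof.* Let $\mathcal M$ be the convex cone of smooth $D$ with $Z_{Dv}\in\mathcal C$. It contains its smooth uniform limits, since $|v|\le Cd$ on compact sets. It suffices to show that every $D$ is in $\mathcal M$.

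Take $g$ as in Lemma 3, define the matrix $G$ by $Ga=X_ag$, and put $z=q(g)+Gg$. Flow maps of $W_g$ and $Z_{Gg}$ compose to give

$$
T_\lambda(v,\mu)=(v+\lambda g,\ \mu-\lambda Gv).
$$

The components of $T_\lambda^*f\in\mathcal F$ are

$$
\begin{aligned}
\dot E&=E(v+\lambda g)^\wedge,\\
\dot v&=\mu+Fv-q(v)+\lambda\big(Fg-2Gv-L(g)v\big)-\lambda^2z,\\
\dot\mu&=\tilde A(\mu-\lambda Gv)+H(v+\lambda g)+\Delta+\lambda(X_{v+\lambda g}G)v+\lambda G\dot v .
\end{aligned}
$$

They are at most cubic in $\lambda$. The mean of $T_\lambda^*f$ and $T_{-\lambda}^*f$ is therefore $f+\lambda^2Q$, where

$$
Q=-z\,\partial_v+\big[(X_gG)v+G(Fg-2Gv-L(g)v)\big]\partial_\mu .
$$

Hence $Q\in\mathcal C$. Add $W_z-Z_{GFg}$, which is in $\mathcal E$ by Lemmas 3 and 2(b). We have

$$
X_vz=L(g)Gv+(X_vG)g+G^2v,\qquad (X_gG)v-(X_vG)g=G(g\times v).
$$

The second identity follows from $[X_a,X_b]=X_{a\times b}$ for constant $a,b$. We obtain

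$$
-3G^2+G\hat g-GL(g)-L(g)G\in\mathcal M.\tag{8}
$$

Let $\phi(E)$ vanish on $\Theta$, put $\xi=\nabla\phi$, and let $a(E,\tau)$ be any smooth vector function. Use (8) for

$$
g=\frac{\sin n\phi}{n}\,a\qquad\text{and}\qquad g=\frac{1-\cos n\phi}{n}\,a .
$$

Both vanish on $\Theta$ and are $O(1/n)$. Up to $O(1/n)$, their matrices $G$ are $\cos(n\phi)\,a\xi^T$ and $\sin(n\phi)\,a\xi^T$. Adding the two instances and letting $n\to\infty$ gives

$$
-(\xi\cdot a)\,a\xi^T\in\mathcal M.\tag{9}
$$

Fix constant vectors $b,\xi_0$ with $\xi_0\cdot b>0$, and a smooth $c(E,\tau)>0$. At any given point, some function vanishing on $\Theta$ has gradient $\xi_0$. So there are a finite partition $\sum\beta_i^2=1$ and functions $\phi_i$ vanishing on $\Theta$ whose gradients $\xi_i$ are as close as desired to $\xi_0$ on $\operatorname{supp}\beta_i$. Taking $a=\beta_i\sqrt{c/(\xi_i\cdot b)}\;b$ in (9), summing, and passing to the limit gives

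$$
-c\,b\xi_0^T\in\mathcal M .
$$

By closure this also holds for $\xi_0\cdot b=0$, in which case $b$ may be replaced by $-b$. Such matrices span the traceless ones, and every $c$ is a difference of positive functions. Thus $\mathcal M$ contains all traceless $D$. Taking $b=\xi_0=e_i$ and summing shows that it also contains $-cI$ for all $c>0$.

It remains to produce a positive trace. If $Z_{Dv}\in\mathcal E$, the pullback of $f$ by $\mu\mapsto\mu+\lambda Dv$ is realizable. It equals

$$
f+\lambda\big(Y_D+Z_{(\tilde AD-DF)v}\big)-\lambda^2Z_{D^2v},\tag{10}
$$

where

$$
Y_D=Dv\,\partial_v-D\mu\,\partial_\mu+Z_{Dq(v)-(X_vD)v}.
$$

Lemma 2(a) gives $-D^2\in\mathcal M$. The matrices $\hat e_i$ are traceless and $-\sum_i\hat e_i^2=2I$, so $I\in\mathcal M$. Every $D$ is the sum of a traceless matrix, a large constant multiple of $I$, and $-cI$ with $c>0$. This completes the proof. ∎

**Lemma 5.** *If $r$ is homogeneous quadratic in $v$, with smooth coefficients in $(E,\tau)$, then $Z_r\in\mathcal E$. Pullback by $y\mapsto Sy$ preserves $\mathcal F$ and $\mathcal E$ for every constant $S\in SL(6,\mathbb R)$.*

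*Proof.* By (10) and Lemmas 4 and 2(b), $Y_D\in\mathcal E$ for every $D$. This field is complete, since its $v$ equation is linear and its $\mu$ equation is then affine.

For quadratic $r$ and scalar $c(E,\tau)$, we have $[Y_{cI},Z_r]=3Z_{cr}$. So the quadratics with $Z_r\in\mathcal E$ are closed under multiplication by $c$. Also,

$$
[Y_I,Y_D]=Z_{r_D},\qquad r_D=2Dq(v)-L(v)Dv-3(X_vD)v .
$$

Consequently these quadratics include

$$
r_{\phi D}-\phi\,r_D=-3(\nabla\phi\cdot v)Dv .
$$

Combinations of these with smooth coefficients give every quadratic.

Subtracting the quadratic part of $Y_D$ shows that $Dv\,\partial_v-D\mu\,\partial_\mu\in\mathcal E$. Now identify constant linear fields in $y$ with $6\times6$ matrices. The matrices $\operatorname{diag}(D,-D)$ and their commutators span the block diagonal matrices of trace zero, so these all lie in $\mathcal E$. Lemma 4 supplies the lower left block.

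For the upper right block, take $B\in SL(3,\mathbb R)$ and $\lambda>0$. The map $T(v,\mu)=(v/\lambda,\lambda B\mu)$ is a product of exponentials of traceless block diagonal matrices, so $T^*f\in\mathcal F$. By (3),

$$
\lambda^{-2}T^*f\to B\mu\,\partial_v\qquad(\lambda\to\infty).
$$

Hence $B\mu\,\partial_v\in\mathcal C$. Let $\Theta_0$ be the group of four diagonal rotation matrices. Its elements sum to zero, so $-B$ is a sum of three elements of $SL(3,\mathbb R)$. Thus $B\mu\,\partial_v\in\mathcal E$. Since $SL(3,\mathbb R)$ spans all $3\times3$ matrices, $\mathfrak{sl}(6,\mathbb R)\subset\mathcal E$. The claim follows from Lemma 2(c) and the connectedness of $SL(6,\mathbb R)$. ∎

**Lemma 6.** *Every regular, vertical, divergence-free field belongs to $\mathcal E$.*

*Proof.* Write $\partial_i=\partial/\partial y_i$. The Poincaré lemma, applied in $y$ with $(E,\tau)$ as parameters, expresses such a field as

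$$
Y=\sum_{i<j}\big((\partial_jN_{ij})\,\partial_i-(\partial_iN_{ij})\,\partial_j\big)\tag{11}
$$

with smooth $N_{ij}$. If $Y$ is a homogeneous polynomial of degree $l$ in $y$, the $N_{ij}$ can be taken homogeneous of degree $l+1$. They are then sums of powers of fixed linear forms, with smooth coefficients. So $Y$ is a sum of shears

$$
c(E,\tau)(\xi\cdot y)^l\,b\,\partial_y,\qquad b,\xi\in\mathbb R^6,\quad \xi\cdot b=0.\tag{12}
$$

The group $SL(6,\mathbb R)$ acts transitively on the pairs consisting of a nonzero vector and a nonzero covector annihilating it. By Lemma 5, it therefore suffices to obtain one pair $(b,\xi)$ in each degree, with arbitrary $c$. Lemmas 4 and 5 do this for $l=1,2$. For $l\ge2$, the identity

$$
[\,y_2^2\partial_3,\ c\,y_2^{l-1}y_3\partial_1\,]=c\,y_2^{l+1}\partial_1
$$

passes from degree $l$ to degree $l+1$, because $y_2^2\partial_3$ is complete. Degree zero, with coefficients vanishing on $\Theta$, follows from Lemma 3.

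For general $Y$, approximate the $N_{ij}$ locally in $C^2$ by polynomials in $y$ with smooth coefficients. Let $Y_n$ be the resulting fields. Then

$$
Y_n-Y_n|_{y=0}+Y|_{y=0}\in\mathcal E,
$$

and this field differs from $Y$ by $o(1)|y|$ on compact sets. Hence $Y\in\mathcal E$. ∎

We can now prove the main result.

**Theorem 1.** *Under the assumptions of Section II, a target $U$ is realizable if and only if*

$$
\operatorname{div}_xU(t,x,\tau)=-\sigma(\tau)\qquad\text{for all }t,x,\tau .
$$

*Proof.* For sufficiency, let $f_0=X_v-\frac\sigma6\,y\,\partial_y$. At each time, $f-f_0-Z_\Delta$ is regular, vertical and divergence-free. Lemmas 6 and 2(b) give $f_0+Z_\Delta\in\mathcal F$.

Pull this field back by $(v,\mu)\mapsto(v,B\mu)$, $B\in\Theta_0$. These maps fix $f_0$, and the four pullbacks of $Z_\Delta$ sum to zero. By convexity, $f_0\in\mathcal F$. This removes both the disturbance and the feedforward mismatch.

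For real $\lambda\ne0$, the pullback of $f_0$ by $(v,\mu)\mapsto(\lambda v,\mu/\lambda)$ is $\lambda X_v-\frac\sigma6y\,\partial_y$. Letting $\lambda\to\pm\infty$ in Lemma 2(a) gives $X_v\in\mathcal E$.

Let $U'$ be any regular divergence-free field, with attitude component $\dot E=E\hat a$, $a=a(x,\tau)$. The vertical field

$$
Y=a\,\partial_v-\Big(\int_0^{\mu_1}\operatorname{div}_va\;d\mu_1\Big)\partial_{\mu_1}
$$

is regular and divergence-free. Cutting off its potentials in (11) gives compactly supported, hence complete, fields $Y_n\in\mathcal E$ equal to $Y$ for $|y|\le n$. By Lemma 2(c) and closure, $[Y,X_v]\in\mathcal E$.

This bracket is regular and divergence-free, and its attitude component is $E\hat a$. So Lemma 6 applies to $U'-[Y,X_v]$, and $U'\in\mathcal E$. Applying this to $U-f_0$ at each frozen time gives $U\in\mathcal F$.

For necessity, fix $\tau$ and take $\Delta_f=0$. Let $\Phi$ be the flow map of $U$ over a short interval of length $h$, restricted to a small closed coordinate ball $\mathcal B$. By (4) and (5), it is a uniform limit of diffeomorphisms $\Phi_n$ with Jacobian $e^{-\sigma h}$.

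For large $n$, the set $\Phi_n(\mathcal B)$ lies in any given neighborhood of $\Phi(\mathcal B)$. By invariance of the Brouwer degree, it also contains the image under $\Phi$ of any given smaller concentric ball. Therefore $\operatorname{vol}\Phi(\mathcal B)=e^{-\sigma h}\operatorname{vol}\mathcal B$. Shrinking the ball and then the interval gives $\operatorname{div}_xU=-\sigma$. ∎

**Remark 1.** The closed loop of (1) under a smooth state feedback $\theta(t,R,\omega,M)$ has divergence $-\sigma+\operatorname{tr}(KA_\tau\,\partial\theta/\partial M)$. With $\Theta=\emptyset$, its undisturbed dynamics are thus realizable exactly when this trace vanishes. There is no restriction on its dependence on $\omega$.

**Remark 2.** The SPR error dynamics of [1] have divergence $\operatorname{tr}A$. Their coordinates are $E$, $v$ and $e_M=J(\mu+Fv-q(v))+k_Re_{Rm}(E)$, a change of variables with constant Jacobian. Those dynamics are therefore realizable from the attitude alone, with their four nominal equilibria preserved exactly.

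## IV. Memoryless Robust Controller

Theorem 1 lets us choose a convenient closed loop. We take a gradient flow on $SO(3)$ and assign the remaining volume contraction to $y$.

Fix $0<\kappa<1$. Let $P=\operatorname{diag}(P_1,P_2,P_3)$ have distinct entries greater than $\kappa$, with $\operatorname{tr}P=3$. The modified trace function

$$
\psi(E)=\tfrac12\operatorname{tr}P(I-E),\qquad \nabla\psi=\tfrac12(PE-E^TP)^\vee,
$$

has exactly four critical points, the diagonal rotations $\Theta_0$ (see [18] and [1, Lemma 2]). From now on $\Theta=\Theta_0$. Define

$$
U=-\frac{\sigma}{9}\Big(X_{\nabla\psi}+\frac{9-\operatorname{tr}PE}{6}\,y\,\partial_y\Big).\tag{13}
$$

Since $\sum\hat e_i^2=-2I$, we have $\operatorname{div}X_{\nabla\psi}=\sum X_{e_i}^2\psi=\operatorname{tr}PE$. Hence $\operatorname{div}U=-\sigma$. Since $\operatorname{tr}PE\le3$, the variable $y$ decays at rate at least $\sigma/9$.

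At $E=\operatorname{diag}(s_1,s_2,s_3)\in\Theta$, the Hessian of $\psi$ is diagonal with entries $(s_iP_i+s_jP_j)/2$, $i<j$. So $x^*$ is a sink with all rates greater than $\kappa\sigma/9$, and the other three equilibria are hyperbolic saddles. Moreover,

$$
\frac d{dt}\operatorname{tr}E=\frac\sigma{18}\operatorname{tr}P(I-E^2)\ge0 .
$$

The saddles have $\operatorname{tr}E=-1$. Every solution of $U$ with initial error angle less than $\pi$ therefore converges to $x^*$.

Let $\Phi$ be the time-one map of $U$. The set $\mathcal K=\{|y|\le\rho\}$ is positively invariant under $U$ for any $\rho>0$.

**Lemma 7.** *For all $\rho,\eta>0$, there is a smooth $u(t,E)$, $t\ge0$, vanishing for $E\in\Theta$, such that (5) holds for (13) on $\mathcal K$ over every interval $[n,n+1]$. Only finitely many different laws $u(n+\cdot,\cdot)$ occur on $[0,1]$.*

*Proof.* By the Arzelà-Ascoli theorem, the segments $\omega_d(n+\cdot)$ have compact closure in $C^2([0,1])$. Each element of this closure satisfies our assumptions on the reference, so Theorem 1 provides a law for it with accuracy $\eta/2$.

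Changing the segment by $h$ in $C^2$ changes (3) by $O(hd)$ on compact sets, and does not change (13). By Gronwall's inequality, the same law has accuracy $\eta$ on a neighborhood of the segment. Take a finite subcover. The laws join smoothly because they vanish near integer times. ∎

**Theorem 2.** *Under the assumptions of Section II, let $0<\kappa<1$, $\rho>0$ and $0<\varepsilon<\pi$, and put $\lambda=\kappa\sigma(\tau)/9$. There is a bounded continuous feedback $\theta(t,R)$, smooth in $R$ and independent of $p$, with the following properties.*

*(a) For every $p$, each solution with $|y(0)|\le\rho$ and initial error angle at most $\pi-\varepsilon$ is bounded and satisfies*

$$
|R(t)-R_d(t)|\le Ce^{-\lambda t}|x(0)-x^*|+\varepsilon\big(|\tau-\bar\tau|+\|\Delta_f\|\big).\tag{14}
$$

*The constant $C$ is independent of $p$ and of the initial state.*

*(b) For the nominal plant, $x^*$ is locally uniformly exponentially stable with rate $\lambda$. From each integer initial time, it attracts almost every state with $|y|\le\rho$.*

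*Proof.* Use (2) with $u$ from Lemma 7. Let $\Phi_n$ be the closed-loop map from time $n$ to time $n+1$. Then

$$
|\Phi_n(x)-\Phi(x)|\le\eta\,d(x,p),\qquad x\in\mathcal K.\tag{15}
$$

All smallness conditions on $\eta$ below are independent of $u$. Since $\Phi(\mathcal K)\subset\{|y|\le e^{-\sigma/9}\rho\}$, each $\Phi_n$ maps $\mathcal K$ into itself when $\eta$ is small.

*(a)* The derivative $D\Phi(x^*)$ is diagonal in an orthogonal basis. Its norm is less than $e^{-\lambda}$, with a margin uniform on $\mathcal T$. Hence there is a fixed ball $\mathcal N\subset\mathcal K$ about $x^*$ on which, for small $\eta$,

$$
|\Phi_n(x)-x^*|\le e^{-\lambda}|x-x^*|+\eta\,\delta(p).
$$

Decreasing $\eta$ makes $\mathcal N$ invariant. If $x(n_0)\in\mathcal N$, iteration gives

$$
|x(n)-x^*|\le e^{-\lambda(n-n_0)}|x(n_0)-x^*|+\frac{\eta\,\delta(p)}{1-e^{-\lambda}}.\tag{16}
$$

The initial states in (a) form a compact subset of the basin of $x^*$ under $U$, and $\tau$ only rescales time in $U$. Some fixed iterate $\Phi^{n_0}$ therefore maps them into the concentric ball of half the radius, for every $\tau$. By (15), $x(n_0)\in\mathcal N$ when $\eta$ is small.

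For $n\le t\le n+1$, (5) gives

$$
|E(t)-I|\le C_1|x(n)-x^*|+\eta\,\delta(p),
$$

with $C_1$ independent of $\eta\le1$. Note that $|E-I|=|R-R_d|$. If $x(0)\in\mathcal N$, use (16) from time zero. Otherwise $|x(0)-x^*|$ is bounded below, and the interval $[0,n_0]$ is absorbed in $C$. This proves (14) for small $\eta$.

The input is bounded and $x(n)\in\mathcal K$, so the solutions remain in a fixed compact set. There the field (3) is $O(|x-x^*|+\delta(p))$, uniformly in time, because only finitely many laws occur. This proves boundedness. For $\delta(p)=0$, Gronwall's inequality and (16) also give the exponential stability in (b).

*(b)* Let $\delta(p)=0$, so that $d=\operatorname{dist}(x,\chi)$, and put $V=\psi+\frac12|y|^2$. The critical points of $V$ are nondegenerate and form the set $\chi$. Thus $\dot V\le-cd^2$ along $U$ on $\mathcal K$. Since $d$ changes by a bounded factor in unit time,

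$$
V(\Phi(x))\le V(x)-c'd^2 .
$$

Since $|\nabla V|=O(d)$, (15) gives $|V(\Phi_n(x))-V(\Phi(x))|\le C\eta d^2$. For small $\eta$ it follows that $\sum_nd(x(n))^2<\infty$. Also $|x(n+1)-x(n)|=O(d(x(n)))$. So $x(n)$ converges to a single point of $\chi$.

Consider a saddle $x_s$, in exponential coordinates centered there. By (15), $\Phi_n$ fixes $x_s$ and $\|D\Phi_n(x_s)-D\Phi(x_s)\|\le\eta$. The second derivatives of $\Phi_n$ are bounded uniformly in $n$, by Lemma 7 and the bounds on the reference. Hence $\Phi_n-D\Phi(x_s)$ is $2\eta$-Lipschitz on a neighborhood independent of $n$.

Split the difference of two orbits in this neighborhood into its unstable and stable parts $(z_u,z_s)$. For small $\eta$, the condition $|z_u|>|z_s|$ is preserved by each $\Phi_n$ and forces geometric growth of $|z_u|$. Two orbits that remain in the neighborhood forever must therefore satisfy $|z_u|\le|z_s|$.

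The states at time $n$ whose orbits remain there thus lie on a Lipschitz graph over a subset of the stable subspace, which is a null set. The set attracted to the saddles is contained in countably many preimages of such sets under diffeomorphisms, so it is null. ∎

The bound on the initial rates in (b) can be removed using the natural damping. We occasionally switch the input off away from the reference attitude.

**Lemma 8.** *Consider the nominal plant with $K_\omega=K$, and let $\bar\theta>0$. There are $r_0,\bar V>0$ with the following property. If $|\theta|\le\bar\theta$, and $\theta=0$ whenever $|E-I|\ge r_0$, then every solution eventually remains in $\{V_0\le\bar V\}$.*

*Proof.* See Appendix B. ∎

**Theorem 3.** *Consider the nominal plant with $K_\omega=K$, and a reference as in Section II.*

*(a) For every $0<\lambda<\sigma/9$, there is a bounded feedback $\theta(t,R)$, smooth in $R$ and piecewise continuous in $t$, for which $x^*$ is locally uniformly exponentially stable with rate $\lambda$ and attracts an open set of full measure in $SO(3)\times\mathbb R^6$.*

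*(b) Let $\theta(t,R)$ be any feedback that is $C^1$ in $R$ and piecewise continuous in $t$ in the $C^1$ norm. If $|x(t)-x^*|=O(e^{-\lambda t})$ for a set of initial states of positive measure, then $\lambda\le\sigma/9$.*

*Proof.* *(a)* Apply Lemma 8 with $\bar\theta=\sup|\theta_0|+1$. Choose $\rho$ so that $V_0\le\bar V$ implies $|y|\le\rho$ at all times. For this $\rho$ and $\kappa=9\lambda/\sigma$, call the feedback $\theta_0+u$ of Theorem 2 the *active* law.

Since $u(t,I)=0$ and only finitely many laws occur, there is $r\le r_0$ such that $|u|\le1$ for $|E-I|<r$. Let $0\le\beta(E)\le1$ be smooth, supported in that ball, and equal to one near $I$. Call $\beta(\theta_0+u)$ the *coasting* law. It satisfies the hypotheses of Lemma 8.

The two laws agree near $E=I$. Under any switching between them, $x^*$ therefore remains locally uniformly exponentially stable, with a fixed open ball $\mathcal N_0$ in its basin at every initial time.

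Fix a probability measure with positive density on the initial states. We construct a schedule in stages $j=1,2,\dots$, with integer switching times. In stage $j$, first coast long enough that initial states of total probability greater than $1-1/j$ have been carried into $\mathcal K$. This is possible by Lemma 8. Then use the active law long enough that initial states of probability greater than $1-2/j$ have been carried into $\mathcal N_0$. This is possible by Theorem 2(b), because the preceding flow is a diffeomorphism and preserves null sets.

The schedule is fixed in advance, so the feedback depends only on $(t,R)$. The set of initial states that reach $\mathcal N_0$ is open and has probability greater than $1-2/j$ for every $j$. It therefore has full measure.

*(b)* On some subset of positive volume $\nu$, the estimate holds with a common constant. The image of this subset at time $t$ has volume $\nu e^{-\sigma t}$ by (4). It lies in a nine-dimensional ball of radius $O(e^{-\lambda t})$. Thus $\nu e^{-\sigma t}=O(e^{-9\lambda t})$, and $9\lambda\le\sigma$. ∎

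**Remark 3.** Theorems 1 and 2 hold even for $K_\omega=0$. It is the lag of the rotor, through $\operatorname{tr}A<0$, that makes memoryless attitude control possible. The aerodynamic term $-K\omega$ is used only in Lemma 8. A rigid body driven by an ideal torque $M(t,R)$ preserves volume, so no such torque makes a trajectory asymptotically stable.

**Remark 4.** The feedback is built from nested fast switching limits and assumes exact attitude measurements. Its gains, and the excursions of $\omega$ and $M$ between integer times, are finite for each design but may grow without bound as $\eta\to0$. On the reference itself $u=0$, so only the feedforward acts.

## V. Conclusion

For the rotor-fuselage model with unconstrained inputs, conservation of the divergence is the only constraint on the dynamics that memoryless attitude feedback can realize in the sense of Definition 1. This confirms the idea behind the structure preserving controller and identifies the structure that has to be preserved. The same class of feedback attenuates the effect of time constant errors and $C^2$ bounded torques on the attitude to any degree, from prescribed compact sets of initial states with error angle below $\pi$. For the nominal model of [1] it gives almost global exact tracking, and the supremum of the achievable rates is $(2/\tau_m+1/\tau_t)/9$ for every admissible maneuver. Input limits, measurement noise and servo dynamics are not covered, and no simulations or flight tests are reported.

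## Appendix A: Closure Properties of the Realizable Set

Along a solution of a field in $\mathcal V$ that stays in a compact set, $|\dot x|\le Cd$. So $d$ changes by at most a constant factor, and below it may be evaluated at the initial state. By the triangle inequality, $U$ is realizable whenever its solutions can be approximated, in the sense of (5) and within compact sets, by solutions of realizable fields.

*Proof of Lemma 1.* To realize $f+Z_{\Gamma g}$, use $u=\beta(t)g(E)$. Here $0\le\beta\le1$ is smooth, vanishes near the endpoints, and equals one outside a set of length $h$. Gronwall's inequality bounds the error by $O(hd)$.

Suppose a field switches from $U\in\mathcal F$ to $U'\in\mathcal F$. Realize $U$ on the first interval, and realize $U'$ on the second interval for a compact neighborhood of $\mathcal K$. The first error is amplified only by the Lipschitz constant of the flow of $U'$, which is independent of both feedbacks. So the concatenated feedback has arbitrarily good accuracy.

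Suppose $U_n\in\mathcal F$ and $|U_n-U|\le h_nd$ on a compact neighborhood of $\mathcal K$, with $h_n\to0$. Gronwall's inequality, with the Lipschitz constant of $U$, shows that their solutions differ by $O(h_nd)$. Thus $\mathcal F$ is closed.

Finally, alternate between $U,U'\in\mathcal F$ on intervals of length $h/2$. Over one cycle, both this field and $(U+U')/2$ displace the state by

$$
\tfrac h2(U+U')(t,x;p)+O(h^2d).
$$

The exceptions are the boundedly many cycles containing a switching time of $U$ or $U'$, where the error is $O(hd)$. The accumulated error is $O(hd)$, so $(U+U')/2\in\mathcal F$. A closed set containing the midpoints of its members is convex. ∎

*Proof of Lemma 2.* (a) For $U\in\mathcal F$ and $s\ge0$, the fields $(1-sh_n)U+sh_nU_n$ belong to $\mathcal F$ for large $n$ and converge to $U+sY$.

(b) By switching, $\mathcal E$ is preserved under multiplication by the indicator function of a time interval. It therefore contains the step approximations of $Y$, which converge to $Y$ in $\mathcal V$.

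(c) After scaling $Y$, assume that $T$ is its time-one map. For $U\in\mathcal F$, the field

$$
U+h^{-1}\big(\mathbf 1_{[t_0,t_0+h]}-\mathbf 1_{[t_1-h,t_1]}\big)Y
$$

is realizable. Up to an error $O(hd)$, it applies $T$, follows $U$, and then applies $T^{-1}$. The result is the flow map of $T^*U$. Since $Y$ is vertical, the attitudes agree up to $O(hd)$ throughout the interval. Completeness keeps these solutions in a compact set. Hence $T^*U\in\mathcal F$.

For $Y'\in\mathcal E$, the line $T^*f+\lambda T^*Y'$ lies in $\mathcal F$, so $T^*Y'\in\mathcal E$ by (a). If $Y'$ is regular, $\big((e^{sY})^*Y'-Y'\big)/s$ converges locally in $C^1$ to $[Y,Y']$ as $s\to0$. Hence $[Y,Y']\in\mathcal E$. ∎

## Appendix B: Energy Decay While Coasting

*Proof of Lemma 8.* Since $K^{-1}\hat e_3$ is skew symmetric and $K_\omega=K$,

$$
\dot V_0=-M\cdot K^{-1}A_\tau M+M\cdot A_\tau\theta\le-c_1|M|^2+c_2\,\mathbf 1_{\{|E-I|<r_0\}}.\tag{17}
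$$

All constants in this proof are independent of $r_0$.

Let $V_0(t_0)=s^2$ with $s\ge1$, and consider $\mathcal I=[t_0,t_0+a/s]$ with $0<a\le1$. On this interval $V_0\le s^2+c_2$. Hence $\omega$, $M$ and $E$ vary by $O(as)$, $O(a)$ and $O(a)$, respectively.

If $c_1|M|^2\ge c_2+1$ throughout $\mathcal I$, then $\dot V_0\le-1$ there. Otherwise $M=O(1)$ on $\mathcal I$. For large $s$ we then have $|\omega(t_0)|\ge cs$, and

$$
\dot M=-K\omega(t_0)+O(as+1),\qquad \dot E=E(t_0)\hat\omega(t_0)+O(as+1).
$$

Fix $a$ small and then $s_0$ large. For $s\ge s_0$, the component of $M$ in a fixed unit direction increases at rate at least $c_3s$ on $\mathcal I$, and so does a component of $E$. The mean of $|M|^2$ over $\mathcal I$ is therefore at least $(c_3a)^2/12$. The fraction of $\mathcal I$ on which $|E-I|<r_0$ is at most $2r_0/(c_3a)$.

For small $r_0$, (17) shows that in both cases the mean of $\dot V_0$ over $\mathcal I$ is at most a fixed negative constant. Along successive intervals of this kind, $V_0$ falls to $s_0^2$ in finite time. Whenever it returns to that level, it stays at most $s_0^2+c_2$ on the next interval and ends below $s_0^2$. Take $\bar V=s_0^2+c_2$. ∎
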